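# The Cost of Catching Up: Asymptotically Deadline-Optimal Retransmission in Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reliability budgets for URLLC commonly assume that $d$ frames with block error rate $\epsilon$ give a deadline-miss rate of $\epsilon^d$. However, retransmissions share each frame with new arrivals. Catching up requires a higher rate, which a hardened channel punishes severely. We determine the smallest miss rate over all adaptive policies as the number of antennas grows with $d$ fixed. The setting is the uplink model of Du, Sun, Shroff and Sabharwal: constant arrivals, real-valued rates, i.i.d. Rayleigh fading, outage errors and no soft combining. Let $\epsilon_0$ be the error rate of transmitting at the arrival rate, and let $u$ be the normalized slope of the error curve there. Under a peak power limit, the optimum is asymptotic to $\epsilon_0(eu)^{d-1}/d!$ when $u\to0$. It is attained by clearing backlog at the rate whose error rate is $e\epsilon_0$. When $u$ has a positive limit, the optimum is asymptotic to $\epsilon_0g_d(u)/u$, where $g_d$ comes from an explicit delay equation. For $u\ge1$, retransmissions give no benefit at all. We also find the optimum under power adaptation at any fixed utilization below one, and, in the peak-limited case, the tradeoff between mean latency and reliability exponent.

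## I. Introduction

Ultra-reliable low-latency communication (URLLC) asks that all but a fraction $10^{-6}$ of the data arrive within about four frames. Massive MIMO is a natural way to meet this requirement, because a large array makes the channel nearly deterministic. Du, Sun, Shroff and Sabharwal [1] studied a massive MIMO uplink with constant arrivals and retransmissions. They sought the smallest mean latency and proposed LYRRC, a policy that doubles the rate until the backlog is gone. Reliability enters their problem as the constraint $\epsilon^4\le10^{-6}$ on the target error rate.

The formula $\epsilon^d$ is correct for a packet that receives $d$ attempts with error rate $\epsilon$. In a queue, those attempts have a cost. After a failure, the transmitter must send faster than the arrival rate, or it stays one frame behind forever. A fast recovery is dangerous because the error curve of a large array is steep. A slow recovery is also dangerous because the queue remains exposed for many frames. LYRRC avoids this choice by raising the power, but doubling the rate at a fixed error rate needs an SINR gain that grows without bound with the load.

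We therefore ask: *what reliability can a deadline of $d$ frames actually provide, and how fast should the transmitter catch up to obtain it?* Our answers, all for the model of Section II, are as follows.

- For a peak-limited user and any number of antennas, we give a closed-form lower bound on the miss rate of every policy. We also identify a load beyond which retransmissions are useless (Theorem 1).
- We find the large-array optimum of the peak-limited user up to a factor $1+o(1)$, together with a policy attaining it (Theorem 2). The result extends from the fixed utilizations of [1] up to capacity. The limiting law has three phases in the deadline (Theorem 3).
- With power adaptation, we find the optimum at any fixed utilization below one. Near capacity, any power headroom makes a two-frame deadline as good as an arbitrarily long one, to first order (Theorem 4).
- For a peak-limited user at fixed utilization, mean latency and reliability conflict. We determine the tradeoff exactly, to first order in the excess latency and in the reliability exponent (Theorem 5).

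*Related Work:* Wu and Jindal [2] found the goodput-optimal error rate of ARQ with a full buffer, and handled deadlines through $\epsilon^d$. Our thresholds $u=1$ and $u=1/e$ correspond to their optimal rate and optimal goodput. What is new here is the finite-deadline law. Delay violation with decoding errors has been studied through effective capacity [3], network-calculus upper bounds [4] and exact transforms for a given code [5]. In [5] it is also observed numerically that tuning for mean delay need not minimize delay violation. These works do not give a converse over queue-adaptive rates. Dropping is optimized in [6] for success probabilities that are given in advance. High-SNR exponents under a deadline are found in [7], [8], without retransmission feedback. In particular, Khisti and Draper [8] show that a deadline of $d$ blocks multiplies the diversity by $d$. Our exponent has the same form, and we also obtain the polynomial factor and the constant. Our scaling corresponds to a controlled version of the finite dam with workload-dependent rates [9]. The proofs use two standard methods, average-cost verification [10] and level crossing, as in [9].

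Section II sets up the problem. Section III treats finite arrays and Section IV treats large arrays. Section V covers multiple users, Section VI gives an example and Section VII concludes.

*Notations:* Logarithms are natural and $x^+=\max(x,0)$. We write $f_1\cong f_2$ if $f_1/f_2\to1$.

## II. System Model and Problem Formulation

### A. System Model

*1) Physical Layer Model:* We use the model of [1]. A single-antenna user transmits over $N$ subcarriers to a base-station with $M$ antennas. At power $p$, Subcarrier $n$ has SINR $S(p)G_n$, where
$$S(p)=\frac{(1-\sigma^2)\gamma p}{1+\sigma^2\gamma p}.$$
Here $\gamma$ is the large-scale gain and $\sigma^2\in(0,1)$ is the channel estimation error variance. The gains $G_n$ are Gamma$(m,1)$ with $m=M$. They are independent across subcarriers and frames, and unknown to the user. Let $F$ be the CDF of $Y=\sum_{n=1}^N\log G_n$. A frame carrying $r$ packets of $L$ nats fails with probability
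$$F\big(rL-N\log S(p)\big).\tag{1}$$
As in the formulation of [1], $r$ is real-valued, ACK/NACK feedback is immediate and correct, and undecoded frames are discarded by the receiver.

*2) Buffer Dynamics with a Deadline:* In each frame $\lambda$ packets arrive. They may be sent in that frame or in the next $b=d-1$ frames, and are lost afterwards. The queue-length $q_t$ thus lies in $[\lambda,d\lambda]$. We use the *slack* $x_t=d-q_t/\lambda\in[0,b]$ as the state, with $x_0=b$, and call $b-x_t$ the *backlog*. Write the rate as $r_t=(1+s_t)\lambda$, where $-1\le s_t\le b-x_t$. Then
$$x_{t+1}=y_t+\ell_t,\qquad y_t=\begin{cases}x_t+s_t&\text{on ACK},\\ x_t-1&\text{on NACK},\end{cases}\tag{2}$$
where $\lambda\ell_t$ is the amount of data lost and $\ell_t\ge(-y_t)^+$.

Under first-in first-out service without voluntary discards, $\ell_t=(-y_t)^+$. This is the overflow of the buffer in [1] with size $B=d\lambda$. Our policies work this way unless stated otherwise. Our lower bounds allow any service order and any discards.

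*3) Transmission Power:* The powers satisfy $0<p_t\le\hat p$ and $\limsup_T\frac1T\sum_{t<T}E[p_t]\le P$, where $\hat p\in[P,\infty]$. The user is *peak-limited* if $\hat p=P$. The single-user problem in [1] has $\hat p=\infty$. Note that $S(\infty)<\infty$.

### B. Miss Rate Minimization Problem

A policy may be randomized and may depend on the whole past. Its miss rate is
$$\Lambda=\limsup_{T\to\infty}\frac1T\sum_{t<T}E[\ell_t].$$
Let $\Lambda_d^*$ be the infimum of $\Lambda$ over all policies that meet the power constraints.

For real $s$, let $\epsilon(s)$ be the error rate (1) at rate $(1+s)\lambda$ and power $P$. Let $\omega(s)=\epsilon(s)/(1-\epsilon(s))$, and define
$$\epsilon_0=\epsilon(0),\qquad u=\frac{\epsilon'(0)}{1-\epsilon_0},\qquad a=\frac u{\epsilon_0},\qquad\theta=\inf_{s>0}\frac{\omega(s)}s.\tag{3}$$
Clearing one frame of backlog at excess rate $s$ takes $1/s$ successes, during which $\omega(s)/s$ failures occur on average. Thus $\theta$ is the least number of new failures incurred while repairing one failure. A hat marks the same quantities at power $\hat p$.

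We let $M\to\infty$ with $\lambda$ depending on $M$ and all other parameters fixed. There are two conditions on the load.

- **(A)** $\lambda\to\infty$ and $\epsilon_0\to0$.
- **(B)** $\lambda L=\rho N\log M$ for a fixed utilization $\rho\in(0,1)$, as in [1].

Put $J=NM\log M$.

**Lemma 1.**

1. The function $1-\epsilon(s)$ is log-concave, and $\omega$ is convex.
2. Under (A), $a/\lambda\to\infty$ and $\epsilon(v/a)/\epsilon_0\to e^v$ locally uniformly in $v\in\mathbb R$. For fixed $v$, replacing $\lambda$ by $(1-v/a)\lambda$ changes $a$ by a factor $1+o(1)$.
3. Under (B), $a\cong\rho J$. If $s=\nu+O(1/a)$ with $\nu\ge0$ fixed and $\rho(1+\nu)<1$, then $-\log\epsilon(s)\cong(1-\rho-\rho\nu)J$.

The same statements hold at power $\hat p$.

*Proof:* The key step is a bound on the curvature of $\log F$. See Appendix A. ∎

Hence (B) implies (A) and $u\to0$. At the larger load where $\epsilon_0=1/\log M$, part 2 gives $u\to\infty$. Since $u$ is continuous in $\lambda$, every positive limit of $u$ occurs under (A).

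## III. Reliability Limits for a Finite Array

Let $T^*=\max_s\lambda(1+s)(1-\epsilon(s))$ be the largest goodput at power $P$.

**Theorem 1 (Miss Rate Lower Bound).** For a peak-limited user and any $M$, $\lambda$ and $d\ge1$, the following hold.

1. If $u\ge1$, then $\Lambda_d^*=1-T^*/\lambda$, independently of $d$.
2. If $\theta<1$, then
$$\Lambda_d^*\ge(1-\theta)\,\epsilon_0\,\frac{\theta^{d-1}}{d!}.\tag{4}$$

*Proof:* Part 1 is a goodput argument. For part 2 we construct a potential whose drift is nonnegative under every action, and charge each failure to it. See Appendix B. ∎

In (4), each extra frame of deadline earns a factor $\theta$ instead of $\epsilon_0$. Since $\theta\ge u=a\epsilon_0$ (Lemma 4 below), the difference is large whenever the error curve is steep.

## IV. Large-Array Deadline-Optimal Control

From here on, $d\ge2$.

### A. Recovery at a Constant Rate

**Definition 1.** The *$n$-step policy* uses $s=0$ when there is no backlog and $s=1/n$ otherwise. The *rule of $e$* is the $\lceil a\rceil$-step policy at power $P$.

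By Lemma 1, the rule of $e$ recovers at an error rate asymptotic to $e\epsilon_0$. The constant arises because $e^v/v$ is smallest at $v=1$.

**Lemma 2.** Suppose that the $n$-step policy has error rate $\epsilon_I$ without backlog and $\epsilon_R$ with backlog. If $n\to\infty$, $n\epsilon_I\to0$ and $n\epsilon_R\to0$, then
$$\Lambda\cong\epsilon_I\,\frac{(n\epsilon_R)^{d-1}}{d!},$$
and the fraction of frames with backlog is asymptotic to $n\epsilon_I$.

*Proof:* We solve the level-crossing equations one frame of backlog at a time. See Appendix C. ∎

### B. The Optimal Miss Rate

Near capacity, recoveries overlap and the best rate depends on the slack. It is described by the following equation.

**Definition 2.** Let $g_\infty(u)=(1+\log u)^+$. For $0<u<1$ and $g\in[g_\infty(u),u]$, put $w=1$ on $[-1,0)$ and solve
$$w(x)\,e^{g/w(x)-1}=uW(x),\qquad W(x)=\int_{x-1}^xw(y)\,dy,\qquad w(x)\ge g,\tag{5}$$
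forward from $x=0$. Let $\beta(g)\in[0,\infty]$ be the first point at which $uW=g$. Define
$$g_d(u)=\min\{g:\beta(g)\le d-1\}.$$
For $u\ge1$, define $g_d(u)=1+\log u$.

**Lemma 3.** Let $0<u<1$. Equation (5) has a unique solution up to $\beta(g)$, and $\beta$ is nonincreasing. For $g>g_\infty$, $\beta(g)$ is finite, and $w$ is continuous, decreasing and less than one on $[0,\beta(g)]$. The minimum defining $g_d$ exists, and $g_d>g_\infty$.

*Proof:* See Appendix D. ∎

Thus $g_d$ can be computed by bisection. It depends on the channel only through $u$.

**Theorem 2 (Large-Array Reliability Law).** Consider a peak-limited user under (A).

1. If $u\to0$, then
$$\Lambda_d^*\cong\epsilon_0\,\frac{(eu)^{d-1}}{d!},\tag{6}$$
and the rule of $e$ attains this.
2. If $u\to u_0\in(0,\infty)$, then
$$\Lambda_d^*\cong\epsilon_0\,\frac{g_d(u_0)}{u_0}.\tag{7}$$
For $u_0<1$, let $w$ solve (5) for $u_0$ and $g=g_d(u_0)$, and extend it by $w=g$ on $[\beta(g),b]$. Then (7) is attained at power $P$ by
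$$s(x)=\min\Big\{\frac1a\Big(1-\frac g{w(x)}\Big),\ b-x\Big\}.\tag{8}$$

*Proof:* Part 1 matches Theorem 1 with Lemma 2. In part 2, the solution of (5) serves as the slope of a potential for both the converse and the achievability. See Appendix E. ∎

Together with Theorem 1(1), this covers every load sequence satisfying (A), after passing to subsequences. Under (8), the limiting target error rate increases with the queue-length and stays between $\epsilon_0$ and $e\epsilon_0$.

The next result shows what a longer deadline is worth.

**Theorem 3 (Three Phases).** Fix $u$ and let $d\to\infty$.

1. If $u<1/e$, then $g_d(u)=\Theta(e^{-\zeta d})$, where $\zeta>0$ solves $eu(e^\zeta-1)=\zeta$.
2. If $u=1/e$, then $g_d(u)\cong1/(2d)$.
3. If $u>1/e$, then $g_d(u)\to1+\log u>0$.

*Proof:* We compare (5) with its linear approximations. See Appendix D. ∎

### C. Power Adaptation

**Theorem 4 (Optimal Miss Rate with Power Adaptation).**

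1. Under (B), for any $\hat p\in[P,\infty]$,
$$\Lambda_d^*\cong\epsilon_0\,\hat\epsilon_0^{\,d-1}\,\frac{(e\rho NM\log M)^{d-1}}{d!}.\tag{9}$$
2. If $\hat p>P$, (A) holds and $u\to u_0\in(0,\infty)$, then $\Lambda_d^*/\epsilon_0\to g_\infty(u_0)/u_0$ for every $d\ge2$.

*Proof:* The converses use the concavity of $\log S$. The achievability uses $n$-step policies with two power levels. See Appendix F. ∎

An isolated packet that is first sent at power $P$ and then repeated at peak power is lost with probability $\epsilon_0\hat\epsilon_0^{\,d-1}$. The last factor in (9) is therefore the exact asymptotic cost of sharing the link with new arrivals. Part 2 shows that near capacity, any fixed headroom replaces $g_d$ in (7) by its limit as $d\to\infty$.

### D. Latency-Reliability Tradeoff

As in [1], let $D=\limsup_T\frac1T\sum_{t<T}E[q_t]/\lambda$ be the mean latency. A fixed penalty per lost packet would add only $o(\epsilon_0)$ to the latencies in Theorem 5. The *reliability exponent* of a sequence of policies is $\liminf_M(-\log\Lambda)/J$. By (9), its largest value is $d(1-\rho)$. Put
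$$C(\nu)=\sum_{k\ge0}(1-k\nu)^+.$$

**Theorem 5 (Latency-Reliability Tradeoff).** Consider a peak-limited user under (B). Fix $\nu\in(0,1]$ with $\rho(1+\nu)<1$. Every sequence of policies with reliability exponent at least $d(1-\rho)-\rho\nu$ satisfies
$$\liminf_{M\to\infty}\frac{D-1}{\epsilon_0}\ge C(\nu).$$
Some such sequence has $D-1\cong C(\nu)\epsilon_0$.

*Proof:* The exponent forces excess rates above $\nu$ to be rare. The matching policy uses excess rate $\nu$ while the backlog is at most one frame, and the rule of $e$ otherwise. See Appendix G. ∎

Letting $\nu\to0$ shows that the best exponent forces $(D-1)/\epsilon_0\to\infty$.

For $\rho<1/2$, the choice $\nu=1$ gives $D-1\cong\epsilon_0$ with exponent $d(1-\rho)-\rho$. Compare the rate rule $r=\min(q,2\lambda)$ of [1], run at power $P$. Its backlog is a birth-death chain, so $\Lambda\cong\epsilon_0\epsilon(1)^{d-1}$ and its exponent is $d(1-\rho)-(d-1)\rho$. Doubling only while the backlog is at most one frame thus gains $(d-2)\rho$ in the exponent, at no first-order cost in latency.

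## V. Multi-user Extension

Consider a fixed number $K$ of users with $\tau$ pilots, zero-forcing reception and inter-cell interference power $p_I$. In [1, Sec. V], the users are decoupled by assuming that data power does not exceed pilot power and replacing the inter-beam interference by its upper bound. Each user then obeys (1) with
$$S(p)=\frac{(1-\sigma^2)\gamma p}{1+p_I+K/\tau},\qquad m=M-K+1,$$
and with a finite peak power $\hat p$.

Our proofs use only that $m=M+O(1)$, and that $S$ is smooth and concave with $S'>0$, $S(0)=0$ and $S(\hat p)<\infty$. Theorems 1–5 therefore hold for each user of this decoupled model. The lower bounds do not cover coordinated control that exploits the actual interference.

## VI. Numerical Example

The figures here are illustrative. They come from a Gaussian approximation of $F$, and not from simulation. We take the traffic of [1], namely five packets of 52 bits with $N=52$, together with $M=32$ and $K=4$. Then $\lambda L\approx180$ nats and $Y$ has standard deviation about $1.35$. The user is peak-limited, and we vary $P$ to set $\epsilon_0$. The deadline is $d=4$.

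| $\epsilon_0$ | $u$ | $\epsilon_0^4$ | Theorem 1 |
|---|---|---|---|
| $3.16\%$ | $9.8$ | $10^{-6}$ | $\Lambda_4^*\approx10^{-2}$ |
| $0.24\%$ | $1$ | $3\times10^{-11}$ | $\Lambda_4^*\approx2.4\times10^{-3}$ |
| $0.01\%$ | $0.05$ | $10^{-16}$ | $\Lambda_4^*\gtrsim10^{-8}$ |

In this example, a link that needs its full power to carry the arrivals at an error rate of $3.16\%$ misses the URLLC target by four orders of magnitude under every policy.

## VII. Conclusion

In the model of [1], the value of a retransmission opportunity is set by the slope of the error curve at the arrival rate. We obtained the resulting large-array law and policies that attain it. For a peak-limited user with $u\to0$, the transmitter should catch up just fast enough to multiply its error rate by $e$. The analysis relies on the outage model, real-valued rates and the absence of soft combining. Relaxing these assumptions remains open.

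## Appendix A: Proof of Lemma 1

*Part 1.* The density $\exp(my-e^y)/\Gamma(m)$ of $\log G_n$ is log-concave. Log-concavity passes to convolutions, CDFs and survival functions [11]. Hence $F$ and $1-F$ are log-concave, and $1+\omega=\exp(-\log(1-\epsilon))$ is convex.

*Part 2.* Let $\psi=F'/F$ and $Z=\sum_nG_n$. The substitution $G_n=e^{y/N}z_n$ gives
$$F(y)=\frac{e^{my}}{\Gamma(m)^N}\int_{\prod z_n\le1}\prod_nz_n^{m-1}\exp\Big(-e^{y/N}\sum_nz_n\Big)dz.$$
Differentiating the logarithm twice gives
$$\psi(y)=m-\frac{E[Z\mid Y\le y]}N,\qquad\psi'(y)=\frac{\operatorname{Var}[Z\mid Y\le y]-E[Z\mid Y\le y]}{N^2}.$$
Since $\psi>0$, we have $E[Z\mid Y\le y]\le Nm$. With log-concavity, this yields
$$0<\psi\le m,\qquad-m/N\le\psi'\le0.\tag{10}$$

Let $y_*=\lambda L-N\log S(P)$ and $\psi_*=\psi(y_*)$, so that $a=\lambda L\psi_*/(1-\epsilon_0)$. Put $y(z)=N\log m+z\sqrt{N/m}$. By the central limit theorem, $F(y(z))$ tends to the standard normal CDF $\Phi(z)$. Since $\epsilon_0\to0$, for each fixed $z$ we eventually have $y_*\le y(z)$, and then
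$$\psi_*\ge\sqrt{m/N}\,\log\frac{F(y(z+1))}{F(y(z))}.$$
The ratio $\Phi(z+1)/\Phi(z)$ is unbounded as $z\to-\infty$. Hence $\psi_*^2/m\to\infty$, and in particular $a/\lambda\to\infty$. By (10), $\psi(y_*+v/\psi_*)\cong\psi_*$ uniformly for bounded $v$. This gives the claim about changing $\lambda$, and integrating it gives $\epsilon(v/a)/\epsilon_0\to e^v$.

*Part 3.* The event $Y\le y$ occurs if every $G_n\le e^{y/N}$. This fact and Markov's inequality for $e^{-(m-1)Y}$ give
$$\Big(\frac{e^{my/N}\exp(-e^{y/N})}{m!}\Big)^N\le F(y)\le\frac{e^{(m-1)y}}{\Gamma(m)^N}.$$
For $y=\rho'N\log M+O(1)$ with $0<\rho'<1$, it follows that
$$\log F(y)=my-N\log\Gamma(m)+o(m).$$
Therefore $m\ge\psi_*\ge\log F(y_*+1)-\log F(y_*)=m-o(m)$, which gives $a\cong\rho J$. Stirling's formula with $\rho'=\rho(1+\nu)$ gives the last claim.

The power entered only through the constant $\log S(P)$, so the proof also applies to $\hat p$. ∎

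## Appendix B: Proof of Theorem 1

We first develop two tools that are also used later. For $k>0$, let
$$R(k)=\inf_{s\in\mathbb R}\big[\epsilon(s)-ks(1-\epsilon(s))\big].$$

**Lemma 4.** We have $R(u)=\epsilon_0$ and $\theta\ge u$. Under (A), $R(uz)/\epsilon_0\to z(1-\log z)$ locally uniformly in $z>0$, and $\theta\cong eu$.

*Proof:* Dividing by $1-\epsilon(s)$ shows that $R(k)\ge c$ if and only if
$$(1-c)\omega(s)-ks\ge c\quad\text{for all }s.\tag{11}$$
For $k=u$ and $c=\epsilon_0$, the left side is convex, with value $\epsilon_0$ and derivative zero at $s=0$. Hence $R(u)=\epsilon_0$, and (11) also gives $\theta\ge u$.

Now put $k=uz_M$ with $z_M\to z>0$, $c=\epsilon_0c'$ with $c'$ fixed, and $s=v/a$. Then (11) becomes
$$\inf_v\big[(1-\epsilon_0c')\,\omega(v/a)/\epsilon_0-z_Mv\big]\ge c'.$$
The bracket is convex and converges locally uniformly to $e^v-zv$, which tends to $+\infty$ at both ends. The infimum therefore converges to $\min_v(e^v-zv)=z(1-\log z)$. This proves the limit of $R$.

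For $z<e$ that limit is positive, so eventually $\theta\ge uz$. Also $\theta\le a\,\omega(1/a)\cong eu$. ∎

Fix a policy, and let $\epsilon_t$ be the failure probability of the action chosen in Frame $t$. Choose a sequence of horizons along which the time average of $E[\ell_t]$ tends to $\Lambda$ and the finitely many other time averages used below converge. Write $\langle\cdot\rangle$ for these limits of averaged expectations.

**Lemma 5.** Let $w:[-1,b]\to[0,1]$ be nonincreasing, with $w=1$ on $[-1,0)$. Put $W(x)=\int_{x-1}^xw$ and
$$A_t=\epsilon_tW(x_t)-(1-\epsilon_t)\int_{x_t}^{x_t+s_t}w.$$
Then
$$\Lambda\ge\langle A_t\rangle\ge\big\langle\epsilon_tW(x_t)-(1-\epsilon_t)s_tw(x_t)\big\rangle.\tag{12}$$
The first inequality is an equality if $\ell_t=(-y_t)^+$ for all $t$, or if $w\equiv1$.

*Proof:* Let $h(x)=\int_x^bw$. By (2), $h(y_t)\le h(x_{t+1})+\ell_t$, with equality in the two stated cases. Also, $A_t$ is the conditional mean of $h(y_t)-h(x_t)$. Summing over $t$ gives the first inequality, since $h$ is bounded. The second holds because $\int_x^{x+s}w\le sw(x)$ for either sign of $s$. ∎

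Taking $w\equiv1$ gives the conservation law
$$\Lambda=\langle\epsilon_t\rangle-\langle(1-\epsilon_t)s_t\rangle.\tag{13}$$

*The effect of power.* By (1), $\epsilon_t=\epsilon(\xi_t)$, where
$$\xi_t=s_t-\frac N{\lambda L}\log\frac{S(p_t)}{S(P)}.$$
Since $\log S$ is concave, $\xi_t\ge s_t-\delta(p_t/P-1)$ with
$$\delta=\frac{NPS'(P)}{\lambda LS(P)}\le\frac N{\lambda L}.$$
For a peak-limited user, $\xi_t\ge s_t$, and we take $\delta=0$ instead. In both cases,
$$R(k)\le\epsilon_t-k\xi_t(1-\epsilon_t)\le\epsilon_t-ks_t(1-\epsilon_t)+k\delta\,(p_t/P-1+\epsilon_t).$$
Averaging, and using (13) and $\langle p_t\rangle\le P$, we obtain
$$R(k)\le(1-k+k\delta)\langle\epsilon_t\rangle+k\Lambda.\tag{14}$$
If $u<1$, the choice $k=u$ shows that
$$\Lambda\le\epsilon_0\quad\Longrightarrow\quad\langle\epsilon_t\rangle\ge\frac{1-u}{1-u+u\delta}\,\epsilon_0.\tag{15}$$

*Part 1.* Taking $k=1$ and $\delta=0$ in (14) gives $\Lambda\ge R(1)=1-T^*/\lambda$. The function $(1+s)(1-\epsilon(s))$ is log-concave on $s>-1$, and its logarithmic derivative at zero is $1-u\le0$. It therefore has a maximizer $s^*\in(-1,0]$. The constant action $s^*$ is feasible in every state, and by (13) it attains the bound.

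*Part 2.* We allow a general $\hat p$ with $\hat\theta<1$, for later use. Let $w=1$ on $[-1,0)$ and $w=\hat\theta W$ on $[0,b]$. This is the equation $W'(x)=\hat\theta W(x)-w(x-1)$ with $W(0)=1$, solved one unit interval at a time.

The solution is positive, because $W$ integrates earlier positive values. It is also decreasing. Indeed $w(0)<1$, and as long as $W$ has decreased on $[0,x]$, its right derivative $w(x)-w(x-1)$ is negative.

For integers $j\ge0$ and $y\in[0,1]$ with $j+y\le b$,
$$W(j+y)\ge\hat\theta^{\,j}\,\frac{(1-y)^{j+1}}{(j+1)!}.\tag{16}$$
For $j=0$ this holds because $w=1$ on $[y-1,0)$. The inductive step follows from $W(j+y)\ge\hat\theta\int_y^1W(j-1+z)\,dz$.

Inequality (12) now reads
$$\Lambda\ge\Big\langle W(x_t)\big[\epsilon_t-\hat\theta s_t(1-\epsilon_t)\big]\Big\rangle.\tag{17}$$
The bracket is nonnegative. This is clear for $s_t\le0$, and for $s_t>0$ it follows from $\epsilon_t/(1-\epsilon_t)\ge\hat\omega(s_t)\ge\hat\theta s_t$. We may therefore replace $W(x_t)$ by $W(b)\ge\hat\theta^{\,b}/d!$. By (13), the bracket averages to $(1-\hat\theta)\langle\epsilon_t\rangle+\hat\theta\Lambda$. Hence
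$$\Lambda\ge(1-\hat\theta)\,\langle\epsilon_t\rangle\,\frac{\hat\theta^{\,d-1}}{d!}.\tag{18}$$

For a peak-limited user, $\hat\theta=\theta$, $\delta=0$ and $u\le\theta<1$. If $\Lambda>\epsilon_0$, then (4) is immediate. Otherwise it follows from (15) and (18). ∎

## Appendix C: Proof of Lemma 2

The scaled backlog $n(b-x_t)$ is an irreducible Markov chain on $\{0,\dots,nb\}$. Let $\pi$ be its stationary distribution. Put $\phi_0=\pi_0\epsilon_I$, $\phi_i=\pi_i\epsilon_R$ for $i\ge1$, and $\omega_R=\epsilon_R/(1-\epsilon_R)$. Balancing the flow across the cut between $i-1$ and $i$ gives
$$\phi_i=\omega_R\sum_{l=(i-n)^+}^{i-1}\phi_l.\tag{19}$$
We claim that for $0\le j<b$, uniformly in $1\le k\le n$,
$$\phi_{jn+k}=\phi_0\,\omega_R(n\omega_R)^j\Big[\frac{(1-k/n)^j}{j!}+o(1)\Big].\tag{20}$$
Call $\{jn+1,\dots,jn+n\}$ block $j$. In (19), the terms from the same block contribute at most $n\omega_R=o(1)$ times the largest value in that block. For $j=0$, the remaining term is $\omega_R\phi_0$. For $j\ge1$, the remaining terms are $\omega_R\sum_{l=k}^n\phi_{(j-1)n+l}$. By induction and a Riemann sum, these equal the right side of (20). This proves the claim.

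Summing (20) gives $1-\pi_0\cong n\pi_0\epsilon_I$. Thus $\pi_0\to1$ and $1-\pi_0\cong n\epsilon_I$. Loss occurs only after a failure in a state $(b-1)n+k$ with $k\ge1$, and then equals $k/n$. Hence
$$\Lambda\cong\epsilon_I(n\epsilon_R)^b\int_0^1\frac{y(1-y)^{b-1}}{(b-1)!}\,dy=\frac{\epsilon_I(n\epsilon_R)^b}{(b+1)!}.\qquad∎$$

## Appendix D: Proofs of Lemma 3 and Theorem 3

*Lemma 3.* The map $w\mapsto we^{g/w-1}$ increases from $g$ to $\infty$ as $w$ does. Let $\Omega_g$ be its inverse. Then $\Omega_g(z)$ is continuous, strictly increasing in $z$, strictly decreasing in $g$, and smooth on $\{z>g\ge0\}$. Equation (5) is equivalent to
$$W'(x)=\Omega_g(uW(x))-w(x-1),\qquad W(0)=1.$$
Solving on successive unit intervals gives a unique solution up to $\beta(g)$. It depends continuously on $g$ on compact subsets of $[0,\beta(g))$.

We have $\beta(u)=0$. We also have $\beta(g_\infty)=\infty$: for $u\ge1/e$ the solution is $w\equiv1$, and for $u<1/e$ it is the positive solution of $w=euW$.

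For $g>g_\infty$, we have $w(0)=\Omega_g(u)<\Omega_{g_\infty}(u)\le1$. So $w$ and $W$ decrease, by the argument in Appendix B. If $\beta(g)$ were infinite, they would tend to a common limit $w_\infty\in[g,1)$. Equation (5) would then give $g=w_\infty(1+\log u)\le g_\infty$, a contradiction.

Let $g<g'$, so that $w_g(0)>w_{g'}(0)$. At a first point where these solutions meet, we would have $W_g>W_{g'}$ and hence $w_g>w_{g'}$, which is impossible. Thus $W_g\ge W_{g'}$ on their common domain, and $\beta(g)\ge\beta(g')$.

The set $\{g:\beta(g)>b\}$ is therefore an interval that contains $g_\infty$ and excludes $u$. By continuous dependence it is relatively open. So it equals $[g_\infty,g_d)$ for some $g_d>g_\infty$. ∎

*Theorem 3.* Since $\beta(g)<\infty$ for each $g>g_\infty$, we have $g_d\to g_\infty$ for $u<1$. This proves part 3, the case $u\ge1$ being the definition.

For part 1, put $\kappa=eu<1$ and take $g>0$. Equation (5) gives $w=\kappa We^{-g/w}$ and $uW\le w$. Hence $\kappa W-eg\le w\le\kappa W$. We claim that on $[-1,\beta(g)]$,
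$$e^{-\zeta(x+1)}-\frac{eg}{1-\kappa}\le w(x)\le e^{-\zeta x}.$$
The two bounding functions solve $w=\kappa W-eg$ and $w=\kappa W$, respectively, and the bounds hold on $[-1,0)$. The largest violation of either bound is therefore at most $\kappa$ times itself, so it is zero.

At $x=\beta(g)$ we have $w=g$. Thus $ce^{-\zeta\beta(g)}\le g\le e^{-\zeta\beta(g)}$ for a constant $c>0$ depending only on $u$. Applying the left inequality at $g=g_d$ and the right one to all $g<g_d$ gives $ce^{-\zeta b}\le g_d\le e^{-\zeta b}$.

For part 2, (5) reads $W=we^{g/w}$ with $g/w\le1$. So $W\le ew$ and $g\le W-w\le g+g^2/w$. Let
$$I(x)=\int_{x-1}^x(y-x+1)\,w(y)\,dy.$$
Then $I(0)=1/2$, $I'=w-W$ and $0\le I\le W$. It follows that $\beta(g)\le1/(2g)$.

While $I\ge\sqrt g$, we have $w\ge\sqrt g/e$, so $I'\ge-g(1+e\sqrt g)$. At $\beta(g)$, we have $I\le eg<\sqrt g$ for small $g$. Hence
$$\beta(g)\ge\frac{1/2-\sqrt g}{g(1+e\sqrt g)}.$$
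Thus $g\beta(g)\to1/2$ as $g\to0$, which gives $g_d\cong1/(2d)$. ∎

## Appendix E: Proof of Theorem 2

*Part 1.* Theorem 1 and $\theta\cong eu\to0$ give the lower bound. The upper bound is Lemma 2 with $n=\lceil a\rceil$, $\epsilon_I=\epsilon_0$ and $\epsilon_R=\epsilon(1/n)\cong e\epsilon_0$.

*Part 2 for $u_0\ge1$.* By (14) and Lemma 4, $\Lambda_d^*\ge R(1)\cong\epsilon_0(1+\log u_0)/u_0$. By (13) and Lemma 1, the constant action $s=-(\log u_0)/a$ attains this.

*Converse for $u_0<1$.* Take $g\in(g_\infty,g_d)$, and let $w$ solve (5) for $u_0$ and $g$. The solution exists on $[0,b]$ because $\beta(g)>b$. Since $\xi_t\ge s_t$, inequality (12) gives
$$\Lambda_d^*\ge\inf_{x\in[0,b]}W(x)\,R\big(w(x)/W(x)\big).$$
By (5), $w/W=u_0z$ with $z=e^{1-g/w}\in[1,e]$. Lemma 4 then gives, uniformly in $x$,
$$\frac{W\,R(w/W)}{\epsilon_0}\to Wz(1-\log z)=\frac w{u_0}\cdot\frac gw=\frac g{u_0}.$$
Now let $g\uparrow g_d$.

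*Achievability for $u_0<1$.* Take $g=g_d$ and the extended function $w$ of the theorem. It is continuous and nonincreasing on $[0,b]$. Put $v(x)=1-g/w(x)\in[0,1)$. The policy (8) has $as(x)=v(x)$ unless $b-x<1/a$. Since $v$ is continuous and $v(b)=0$, we get $as(x)\to v(x)$ uniformly.

By Lemma 1 and the uniform continuity of $w$ on $[0,b]$,
$$\frac{A_t}{\epsilon_0}\to e^{v(x)}W(x)-\frac{v(x)w(x)}{u_0}$$
uniformly in the state $x_t=x$. On $[0,\beta(g)]$, equation (5) gives $e^vW=w/u_0$, so the limit equals $(1-v)w/u_0=g/u_0$. On $[\beta(g),b]$, we have $v=0$ and $W(x)\le W(\beta(g))=g/u_0$. The equality case of Lemma 5 now gives $\limsup\Lambda/\epsilon_0\le g_d(u_0)/u_0$. ∎

## Appendix F: Proof of Theorem 4

*Part 1.* Under (B), Lemmas 1 and 4 give $u\to0$ and $\hat\theta\cong e\rho J\hat\epsilon_0\to0$. The lower bound is immediate for policies with $\Lambda>\epsilon_0$. For all other policies it follows from (15) and (18).

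For achievability, use the $n$-step policy with $n=\lceil\hat a\rceil$. Use power $P-M^{-2}$ without backlog and power $\min(\hat p,M^2)$ with backlog. The values of $\log S$ at these powers are within $O(M^{-2})$ of $\log S(P)$ and $\log S(\hat p)$. Since $\psi\le m$ by (10), we get $\epsilon_I\cong\epsilon_0$ and $\epsilon_R\cong e\hat\epsilon_0$. Lemma 2 then gives (9). The average power is at most $P-M^{-2}+O(M^2n\epsilon_0)$, which is eventually below $P$ by Lemma 1(3).

*Part 2.* Take $k=1/(1-\delta)$ in (14), which gives $\Lambda\ge R(k)/k$. Since $\delta\to0$ and $\Lambda\ge0$, Lemma 4 gives the lower bound.

For achievability, first let $u_0<1/e$. Choose integers $n$ with $n/\lambda\to\infty$ and $n/a\to0$. Define powers $P_I$ and $P_R$ by
$$N\log\frac{S(P)}{S(P_I)}=\frac{\lambda L}a,\qquad N\log\frac{S(P_R)}{S(P_I)}=\frac{\lambda L}n.$$
Both tend to $P$, so they are eventually below $\hat p$. Also $P_R-P_I\cong(a/n)(P-P_I)$.

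Run the $n$-step policy with power $P_I$ without backlog and $P_R$ with backlog. Then $\epsilon_I=\epsilon_R=\epsilon(1/a)\cong e\epsilon_0$ and $n\epsilon_I\cong eu_0n/a\to0$. By Lemma 2, $\Lambda=o(\epsilon_0)$, and the average power is
$$P_I+(eu_0+o(1))(P-P_I)<P.$$

Now let $u_0\ge1/e$, and fix $v>1+\log u_0$. Discard a fraction $v/a$ of each arrival without sending it. By Lemma 1(2), the parameter $u$ of the remaining stream tends to $u_0e^{-v}<1/e$. Serving that stream by the preceding policy gives
$$\Lambda=v/a+o(\epsilon_0)=\epsilon_0\big(v/u_0+o(1)\big).$$
Finally let $v\downarrow1+\log u_0$. ∎

## Appendix G: Proof of Theorem 5

Write $z_t=b-x_t$ for the backlog, so that $D-1\ge\langle z_t\rangle$. Let
$$H_\nu(z)=\sum_{k\ge0}(z-k\nu)^+.$$
This function is nondecreasing, convex and Lipschitz on $[0,d]$. It satisfies $H_\nu(0)=0$, $H_\nu(1)=C(\nu)$ and $H_\nu(z)-H_\nu(z-\nu)=z$ for $z\ge0$.

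*Converse.* Since $d(1-\rho)-\rho\nu>1-\rho$, we have $\Lambda=o(\epsilon_0)$. So $\langle\epsilon_t\rangle\ge\epsilon_0$ for large $M$, by (15). Fix $\nu'>\nu$ with $\rho(1+\nu')<1$, and let $f=\langle\mathbf 1\{s_t>\nu'\}\rangle$.

Consider a frame with $s_t>\nu'$. Then $z_t>\nu$, so (16) gives $W(x_t)\ge\theta^{b-1}\nu^b/b!$. The bracket in (17) is at least $\epsilon(\nu')-\theta b$, which exceeds $\epsilon(\nu')/2$ for large $M$. In all other frames the bracket is nonnegative. Thus
$$\Lambda\ge f\,\epsilon(\nu')\,\frac{\theta^{\,d-2}\nu^b}{2\,b!}.$$
By Lemma 1(3) and $\theta\cong ea\epsilon_0$, the exponent of $f$ is at least $1-\rho+\rho(\nu'-\nu)$. Hence $f=o(\epsilon_0)$.

Now follow $H_{\nu'}(z_t)$. A failure raises it by at least $C(\nu')$, by convexity. A success lowers it by at most $z_t$ if $s_t\le\nu'$, and by $O(1)$ otherwise. The subsequent loss lowers it by $O(\ell_t)$. Its long-run drift is zero, so
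$$C(\nu')\,\epsilon_0\le\langle z_t\rangle+O(f+\Lambda)\le D-1+o(\epsilon_0).$$
Letting $\nu'\downarrow\nu$ proves the lower bound.

*Achievability.* Put $n=\lceil a\rceil$ and $\nu_n=\lceil n\nu\rceil/n$. At power $P$, use $s=\min(z,\nu_n)$ when $z\le1$ and $s=1/n$ when $z>1$. The backlog stays on the lattice of step $1/n$ and can reach zero from every state, so the stationary distribution is unique.

For $0\le j\le b$, let $\Pi_j$ be the stationary probability of the band $j-1<z\le j$. The error rate in band $j$ is at most $\eta_j$, where $\eta_0=\epsilon_0$, $\eta_1=\epsilon(\nu_n)$ and $\eta_j=\epsilon(1/n)$ for $j\ge2$.

Consider the cut just below a lattice point $z$ of band $j\ge1$. The downward flow is at least $1-\eta_j$ times the probability of $z$. The upward flow is at most $\eta_{j-1}\Pi_{j-1}+\eta_j\Pi_j$. Summing over the $n$ points of the band and using $n\eta_j\to0$ gives $\Pi_j\le2n\eta_{j-1}\Pi_{j-1}$ for large $M$. Therefore
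$$\Lambda\le\eta_b\Pi_b\le(2n)^b\,\eta_0\eta_1\cdots\eta_b,$$
and the reliability exponent is at least $d(1-\rho)-\rho\nu$.

The same bounds show that $\sum_{j\ge2}\Pi_j$ and $\sum_{j\ge1}\eta_j\Pi_j$ are both $o(\epsilon_0)$. A failure at $z=0$ raises $H_\nu$ by $C(\nu)$, and any other failure raises it by $O(1)$. A success never raises it, and lowers it by at least $z$ when $z\le1$. Stationarity gives
$$(1-\eta_1)\,E\big[z\,\mathbf 1\{z\le1\}\big]\le C(\nu)\epsilon_0+o(\epsilon_0).$$
Hence $D-1\le(C(\nu)+o(1))\epsilon_0$, which matches the converse. ∎
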